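# Sharp conditions for strong convergence of Halpern–Mann CQ iterations with randomly sampled split feasibility constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Liu proved that two Halpern–Mann variants of the CQ algorithm converge in norm to the solution of a consistent split feasibility problem nearest to a given point. We extend their theorems to consistent problems with arbitrarily many constraints in separable Hilbert spaces. Each step sees only one constraint, drawn by a stationary ergodic process. The relaxation parameters lie in $(0,1]$ and stay away from $0$, the step sizes stay away from the ends of $(0,2/L)$, and no error bound is assumed. The conditions $t_n\to0$ and $\sum t_n=\infty$ on the anchor weights still give convergence in mean square. Almost sure convergence requires more. For nonincreasing weights, it holds for all problems exactly when $t_n\log n\to0$ under independent or $\phi$-mixing sampling, when $\sum t_n^{1+r}<\infty$ under strong mixing at the rate $O(k^{-r})$, and when $\sup nt_n<\infty$ under ergodic sampling. For weights that need not be monotone, we find the exact criteria in finite dimensions and show that the criterion for independent sampling is no longer sufficient in $\ell^2$.

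**MSC:** Primary 90C25; 47J25; secondary 60F15; 60G10

**Keywords:** split feasibility problem; strong convergence; best approximation; Halpern iteration; stationary sampling

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] is to

$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1.1}$$

Byrne's CQ algorithm [2] iterates the map $P_C(I-\gamma A^*(I-P_Q)A)$, where $0<\gamma<2/L$ and $L=\|A\|^2$. It contains the method of alternating projections, so it may fail to converge in norm [3]. Xu [4] obtained norm convergence by adding an anchor $u\in H_1$, following Halpern [5].

Tang and Liu [6] combined the anchor with Mann relaxation and variable step sizes. With $U_n=I-\gamma_nA^*(I-P_Q)A$, their schemes are

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\bigl(t_nu+(1-t_n)U_nx_n\bigr), \tag{1.2}$$

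$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\bigl(t_nu+(1-t_n)P_CU_nx_n\bigr). \tag{1.3}$$

For a consistent problem, they proved that both converge strongly to the solution nearest to $u$ if

- (i) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;
- (ii) $0<\liminf\gamma_n\le\limsup\gamma_n<2/L$ and $\gamma_{n+1}-\gamma_n\to0$;
- (iii) $t_n\to0$ and $\sum t_n=\infty$.

Conditions on consecutive differences can be avoided by Maingé's technique [7]; see López *et al.* [8]. A more serious restriction is that every step uses the whole problem. This is expensive when there are many constraints [9], and impossible when they arrive as a stream.

Several results address this situation. Bauschke [10] analyzed Halpern's method for finitely many operators used cyclically. Boţ and Meier [11] allowed a sequence of operators. They assumed that consecutive operators have summable differences along the iterates, and that every subsequence of the operators detects the common fixed points. These hypotheses generally fail for sampled constraints.

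Random projection methods without an anchor [12, 13] find some feasible point, in general only as a weak limit. Wang and Bertsekas [14] treated strongly monotone variational inequalities with sampled constraints in $\mathbb R^d$, using linear regularity and square summable steps. Iiduka [15] studied a Halpern-type stochastic method for finitely many mappings in $\mathbb R^d$. The stochastic Halpern schemes in [16, 17] concern noisy evaluations of fixed operators.

Here we consider a family $(C_s,A_s,Q_s)_{s\in S}$ of problems (1.1) in separable spaces, with $\|A_s\|^2\le L$ for some $L>0$. It is sampled by a stationary ergodic process $(\xi_n)_{n\in\mathbb Z}$ with values in $S$. The family may be uncountable, so no constraint need ever be seen twice. Throughout, we assume that the solution set

$$\Omega=\{x\in H_1:\ x\in C_{\xi_0}\text{ and }A_{\xi_0}x\in Q_{\xi_0}\text{ almost surely}\}$$

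is nonempty. Given $u,x_0\in H_1$, put $U_n=I-\gamma_nA_{\xi_n}^*(I-P_{Q_{\xi_n}})A_{\xi_n}$ and define $\{x_n\}$ by either

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_{C_{\xi_n}}\bigl(t_nu+(1-t_n)U_nx_n\bigr) \tag{1.4}$$

or

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\bigl(t_nu+(1-t_n)P_{C_{\xi_n}}U_nx_n\bigr). \tag{1.5}$$

The parameters satisfy the following conditions:

- (P) for some constant $a>0$ and all $n$, $\ a\le\alpha_n\le1$ and $a\le\gamma_n\le2/L-a$;
- (T) $t_n\in[0,1)$, $\ t_n\to0$ and $\sum t_n=\infty$.

The weights $t_n$ are deterministic, while $\alpha_n$ and $\gamma_n$ may be arbitrary random variables. If $S$ is a single point, we recover (1.2) and (1.3).

Theorem 1 shows that (P) and (T) imply $x_n\to P_\Omega u$ in mean square. They do not imply almost sure convergence. For nonincreasing weights, Corollary 3.1 gives the exact additional requirement.

| Sampling process | Almost sure convergence for all problems holds if and only if |
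|---|---|
| independent, or $\phi$-mixing | $t_n\log n\to0$ |
| strongly mixing at the rate $O(k^{-r})$, $r>0$ | $\sum t_n^{1+r}<\infty$ |
| ergodic | $\sup nt_n<\infty$ |

Theorem 3 removes monotonicity when $\dim H_1<\infty$. Theorem 4 shows that the resulting criterion for independent sampling is not sufficient in infinite dimensions.

The three scales in the table are familiar from stochastic approximation [18], strong laws for mixing sequences [19], and moving ergodic averages [20], respectively. To our knowledge, they have not been established for anchored projection methods, nor has the dependence on dimension been observed.

## 2 Preliminaries

We assume that $S$ is a measurable space and that $P_{C_s}x$, $P_{Q_s}y$ and $A_sx$ are measurable in $s$ for all $x$ and $y$. By separability, each $x_n$ is then a random vector. The residual

$$d_s(x)=\operatorname{dist}(x,C_s)+\operatorname{dist}(A_sx,Q_s)$$

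is convex and $(1+\sqrt L)$-Lipschitz in $x$. Hence $\Omega$ is closed and convex. A countable dense subset of $\Omega$ shows that, almost surely, every $d_{\xi_n}$ vanishes on all of $\Omega$. We always work on this event.

We use the following notation.

- (i) $q=P_\Omega u$, $\ b_n=\|x_n-q\|^2$ and $\rho_n=d_{\xi_n}(x_n)$.
- (ii) $R=\max\{\|x_0-q\|,\|u-q\|\}$, and $B$ is the closed ball with center $q$ and radius $R$.
- (iii) The *weight* of a set $J$ of indices is $t(J)=\sum_{n\in J}t_n$.
- (iv) $n_0=0$, and $n_{m+1}$ is the least integer for which the *window* $I_m=[n_m,n_{m+1})$ has weight at least $1$. Thus $1\le t(I_m)<2$, $\ n_m\ge m$, and $\theta_m:=\sup_{n\ge n_m}t_n\to0$.

The letters $c$ and $M$ denote positive constants that depend only on $a$, $L$, $R$ and $\sup t_n<1$. They may change from line to line.

**Definition 2.1** (see [21]) Let $E$ range over $\sigma(\xi_n:n\le0)$ and $F$ over $\sigma(\xi_n:n\ge k)$. Put

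$$\mu(k)=\sup|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|,\qquad \phi(k)=\sup_{\mathbb P(E)>0}|\mathbb P(F\mid E)-\mathbb P(F)|.$$

A stationary process belongs to

- (i) the class $\mathcal U$ if $\phi(k)\to0$;
- (ii) the class $\mathcal M_r$, where $r>0$, if $\mu(k)=O(k^{-r})$;
- (iii) the class $\mathcal E$ if it is ergodic.

**Remark 2.1** Both $\mathcal U$ and $\mathcal M_r$ are contained in $\mathcal E$. The class $\mathcal U$ contains all i.i.d. sequences and all stationary irreducible aperiodic Markov chains with finitely many states. Each of the three classes is preserved when $\xi_n$ is replaced by a fixed measurable function of $(\xi_n,\dots,\xi_{n+N-1})$.

**Proposition 2.1** ([22]) *Let $D$ be a closed convex subset of a Hilbert space and let $p\in D$. For all $x$ and $y$,*

- (i) $\langle x-P_Dx,\,p-P_Dx\rangle\le0$;
- (ii) $\|P_Dx-p\|^2\le\|x-p\|^2-\|x-P_Dx\|^2$;
- (iii) $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.

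The first lemma collects standard one-step estimates.

**Lemma 2.1** *Assume* (P) *and* (T)*, and put $s_n=\alpha_nt_n$. For either scheme, $x_n\in B$ for all $n$, and*

$$\|x_{n+1}-p\|\le(1-s_n)\|x_n-p\|+s_n\|u-p\|\quad(p\in\Omega), \tag{2.1}$$

$$\|x_{n+1}-x_n\|\le M(\rho_n+t_n), \tag{2.2}$$

$$b_{n+1}\le(1-s_n)b_n+2s_n\langle u-q,x_n-q\rangle-c\rho_n^2+Mt_n^2. \tag{2.3}$$

*Proof* Drop the indices, and put $y=Ux$ and $h=\operatorname{dist}(Ax,Q)$. For $p\in\Omega$, Proposition 2.1(i) gives $\langle(I-P_Q)Ax,Ax-Ap\rangle\ge h^2$. Hence

$$\|y-p\|^2\le\|x-p\|^2-\gamma(2-\gamma L)h^2\le\|x-p\|^2-a^2Lh^2,\qquad \|y-x\|\le Mh. \tag{2.4}$$

For (1.4), put $v=tu+(1-t)y$ and $z=P_Cv$. For (1.5), put $v=y$ and $z=tu+(1-t)P_Cv$. In both cases $x_{n+1}=(1-\alpha)x+\alpha z$ and $\|z-p\|\le t\|u-p\|+(1-t)\|x-p\|$. This proves (2.1). By induction, all the points just introduced lie in $B$.

Let $e=\|v-P_Cv\|$. We have

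$$\|v-x\|\le M(h+t),\qquad \|z-P_Cv\|\le2Rt,\qquad |e-\operatorname{dist}(x,C)|\le\|v-x\|.$$

Therefore

$$\|z-x\|\le M(\rho+t),\qquad \rho\le M(h+e+t), \tag{2.5}$$

and (2.2) follows. By Proposition 2.1(ii) and (iii), $\|z-q\|^2$ is at most

$$(1-t)\|y-q\|^2-e^2+2t\langle u-q,v-q\rangle\quad\text{for (1.4)},$$

$$(1-t)(\|y-q\|^2-e^2)+2t\langle u-q,z-q\rangle\quad\text{for (1.5)}.$$

In either case, (2.4) and the bounds on $\|v-x\|$ and $\|z-x\|$ give

$$\|z-q\|^2\le(1-t)\|x-q\|^2+2t\langle u-q,x-q\rangle-c(h^2+e^2)+Mt(\rho+t).$$

By (2.5) and Young's inequality, the last two terms sum to at most $-c\rho^2+Mt^2$. Convexity of the squared norm and $\alpha\ge a$ now give (2.3). $\square$

For $\varepsilon>0$, define

$$K_\varepsilon=\{x\in B:\langle u-q,x-q\rangle\ge\varepsilon\},\qquad V_m=t(\{n\in I_m:x_n\in K_\varepsilon\}).$$

The set $K_\varepsilon$ is weakly compact, and it misses $\Omega$ by Proposition 2.1(i).

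**Lemma 2.2** *Under* (P) *and* (T)*, for every $\varepsilon>0$,*

$$\limsup_n b_n\le M\bigl(\varepsilon+\limsup_mV_m\bigr),\qquad \limsup_n\mathbb Eb_n\le M\bigl(\varepsilon+\limsup_m\mathbb EV_m\bigr).$$

*Proof* By (2.3),

$$b_{n+1}\le(1-at_n)b_n+t_n\bigl(2\varepsilon+2R^2\mathbf 1_{K_\varepsilon}(x_n)+Mt_n\bigr).$$

Put $\Delta_m=4\varepsilon+2R^2V_m+2M\theta_m$. Iterating within a window gives

$$b_{n_{m+1}}\le e^{-a}b_{n_m}+\Delta_m,\qquad b_n\le b_{n_m}+\Delta_m\quad(n\in I_m).$$

Since $b_n\le R^2$, the first claim follows by taking upper limits. For the second, take expectations first. $\square$

The next lemma replaces both the demiclosedness principle and any error bound. Let $K\subset B$ be weakly compact and disjoint from $\Omega$, and let $N\ge1$. Define

$$Y_n=\begin{cases}0,&\text{if }\ \inf_{x\in K}\max_{0\le j<N}d_{\xi_{n+j}}(x)>1/N,\\ 1,&\text{otherwise.}\end{cases} \tag{2.6}$$

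Thus $Y_n=0$ means that every point of $K$ violates one of the next $N$ constraints by a definite amount. The infimum may be taken over a countable dense subset of $K$. So $Y_n$ is a fixed measurable function of $(\xi_n,\dots,\xi_{n+N-1})$, and it does not depend on the path of the iterates.

**Lemma 2.3** *Assume* (P) *and* (T).

- (i) $\mathbb EY_0\to0$ *as* $N\to\infty$.
- (ii) *For each $N$ there are deterministic integers $M_N$ and $m_N$ such that, for $m\ge m_N$, at most $M_N$ indices $n\in I_m$ satisfy both $Y_n=0$ and $x_n\in K$.*

*Proof* (i) Apply Birkhoff's ergodic theorem at each point of a countable dense subset of $H_1$. Since the functions $d_s$ have a common Lipschitz constant, almost surely

$$\frac1n\sum_{j<n}d_{\xi_j}(x)\to\mathbb Ed_{\xi_0}(x)\quad\text{for all }x\in H_1.$$

On this event, every common zero of $d_{\xi_0},d_{\xi_1},\dots$ lies in $\Omega$.

Suppose that $Y_0=1$ for every $N$. Then the sets $\{x\in K:\max_{j<N}d_{\xi_j}(x)\le2/N\}$ are nonempty, weakly compact and nested. A point in their intersection is a common zero that lies in $K$, so this case has probability zero. Since $Y_0$ is nonincreasing in $N$, (i) follows.

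(ii) If $N\theta_m\le1$, summing (2.3) gives

$$\sum_{n_m\le n<n_{m+1}+N}\rho_n^2\le M. \tag{2.7}$$

Let $n\in I_m$ satisfy $Y_n=0$ and $x_n\in K$. By (2.6) and (2.2), for some $j<N$,

$$\frac1N<d_{\xi_{n+j}}(x_n)\le\rho_{n+j}+(1+\sqrt L)\|x_{n+j}-x_n\|\le M\sum_{i<N}\rho_{n+i}+MN\theta_m.$$

For all large $m$, the last term is at most $1/(2N)$. The Cauchy–Schwarz inequality then gives $\sum_{i<N}\rho_{n+i}^2\ge cN^{-3}$. Each term of (2.7) occurs in at most $N$ of these sums. Hence there are at most $MN^4$ such indices $n$. $\square$

We also need weighted versions of classical deviation bounds; compare [19, 23].

**Lemma 2.4** *Let $(Y_n)$ be a stationary $\{0,1\}$-valued process, and let $\eta>0$. Let $w_n\ge0$ be finitely supported numbers with $0<\sum w_n\le2$. Put $Z=\sum w_n(Y_n-\mathbb EY_0)$ and $w^*=\max w_n$. There are constants $c',M'>0$, independent of $(w_n)$, such that*

- (i) $\mathbb P(Z>\eta)\le M'\exp(-c'/w^*)$ *if* $(Y_n)\in\mathcal U$;
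- (ii) $\mathbb P(Z>\eta)\le M'\sum w_n^{1+r}$ *if* $(Y_n)\in\mathcal M_r$.

*Proof* (i) Choose $k$ with $\phi(k)\le\eta/4$. Along each residue class modulo $k$, the terms $w_n(Y_n-\mathbb EY_0-\eta/4)$ are supermartingale differences, and each ranges over an interval of length $w_n$. If $Z>\eta$, their sum over some class exceeds $\eta/(2k)$. Since $\sum w_n^2\le2w^*$, the Azuma–Hoeffding inequality [23] gives

$$\mathbb P(Z>\eta)\le k\exp\bigl(-\eta^2/(4k^2w^*)\bigr).$$

(ii) Put

$$\tau=\sum w_n^{1+r},\qquad \sigma=\frac r{(1+r)^2},\qquad k=\lceil1/\sigma\rceil,\qquad \delta=\frac\eta{16k}.$$

By enlarging $M'$, we may assume that $\tau\le1$ and $w^*\le\tau^{1/(1+r)}\le\delta$. For an interval $J$, let $Z_J$ be the part of the sum $Z$ indexed by $J$. We have $|\operatorname{Cov}(Y_i,Y_j)|\le\mu(|i-j|)$ for $i\ne j$. With $h=\lceil\tau^{-1/(1+r)^2}\rceil$, this gives

$$\mathbb EZ_J^2\le4hw^*+4\mu(h)\le M'\tau^\sigma.$$

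Cover the support of $(w_n)$ by consecutive intervals whose $w$-sums lie in $[\delta,2\delta]$, except that the last sum may be smaller. There are at most $l=2/\delta+1$ intervals. Call $J$ *bad* if $Z_J>\eta/(2l)$. By Chebyshev's inequality, this has probability at most $M'\tau^\sigma$.

Always $Z_J\le2\delta$. So if fewer than $2k$ intervals are bad, then $Z\le\eta/2+4k\delta<\eta$. Thus $Z>\eta$ forces $k$ pairwise nonadjacent intervals to be bad.

By Hölder's inequality, an interval with $w$-sum at least $\delta$ has a length $\ell$ satisfying $\ell^{-r}\le\tau/\delta^{1+r}$. Applying the definition of $\mu$ repeatedly, we find that $k$ given pairwise nonadjacent intervals are all bad with probability at most

$$(M'\tau^\sigma)^k+kM'\tau.$$

This is $O(\tau)$, and the number of choices of the intervals is bounded independently of $(w_n)$. $\square$

## 3 Main results

We begin with convergence in mean, for which no condition beyond (T) is needed on the weights.

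**Theorem 1** *Let $\Omega\neq\emptyset$, let $(\xi_n)$ be stationary and ergodic, and assume* (P) *and* (T)*. If $\{x_n\}$ is generated by* (1.4) *or* (1.5)*, then*

$$\mathbb E\|x_n-P_\Omega u\|^p\to0\quad\text{for every }p\in(0,\infty).$$

*Proof* Fix $\varepsilon>0$, and define $Y_n$ by (2.6) with $K=K_\varepsilon$. By Lemma 2.3(i), we can choose $N$ with $\mathbb EY_0\le\varepsilon$. By Lemma 2.3(ii), for $m\ge m_N$,

$$V_m\le W_m+M_N\theta_m,\qquad\text{where } W_m=\sum_{n\in I_m}t_nY_n. \tag{3.1}$$

Stationarity gives $\mathbb EW_m\le2\varepsilon$. Lemma 2.2 then yields $\limsup\mathbb Eb_n\le M\varepsilon$, so $\mathbb Eb_n\to0$. Since $b_n\le R^2$, all the other moments also tend to zero. $\square$

**Theorem 2** *In addition to the hypotheses of Theorem 1, assume one of the following:*

- (a) $(\xi_n)\in\mathcal U$ *and* $t_n\log n\to0$;
- (b) $(\xi_n)\in\mathcal M_r$ *and* $\sum t_n^{1+r}<\infty$;
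- (c) $\{t_n\}$ *is nonincreasing and* $\sup nt_n<\infty$.

*Then $\|x_n-P_\Omega u\|\to0$ almost surely.*

*Proof* Keep the notation of the preceding proof. By Remark 2.1, $(Y_n)$ belongs to the same class as $(\xi_n)$. It suffices to prove that

$$\limsup_m Z_m\le0\quad\text{almost surely},\qquad\text{where } Z_m=\sum_{n\in I_m}t_n(Y_n-\mathbb EY_0). \tag{3.2}$$

Indeed, (3.2) gives $\limsup W_m\le2\varepsilon$. Then (3.1) and Lemma 2.2 give $\limsup b_n\le M\varepsilon$ almost surely, and we let $\varepsilon\to0$ along a sequence.

*Case* (a). We have $\theta_m\log n_m\to0$. For each $\eta>0$ and all large $m$, Lemma 2.4(i) gives

$$\mathbb P(Z_m>\eta)\le M'e^{-c'/\theta_m}\le M'n_m^{-2}\le M'm^{-2}.$$

The Borel–Cantelli lemma proves (3.2).

*Case* (b). By Lemma 2.4(ii), $\sum_m\mathbb P(Z_m>\eta)\le M'\sum_nt_n^{1+r}<\infty$. Again (3.2) follows.

*Case* (c). By the ergodic theorem, $S_n=\sum_{0\le i<n}(Y_i-\mathbb EY_0)$ is $o(n)$ almost surely. Write $I_m=[i,j)$ and $\eta_m=\sup_{n\ge i}|S_n|/n$, for $m\ge1$. Summation by parts gives

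$$Z_m=t_{j-1}S_j-t_iS_i+\sum_{i<n<j}(t_{n-1}-t_n)S_n.$$

Since $\{t_n\}$ is nonincreasing,

$$|Z_m|\le\eta_m\Bigl(jt_{j-1}+it_i+\sum_{i<n<j}n(t_{n-1}-t_n)\Bigr)=\eta_m\bigl(2it_i+t(I_m)\bigr)\to0.\qquad\square$$

We turn to necessary conditions, without assuming monotonicity. For $\delta>0$, put

$$\ell_\delta(n)=\min\{k\ge1:t_n+\dots+t_{n+k-1}\ge\delta\},\qquad \nu_\delta(k)=\#\{n\ge0:\ell_\delta(n)\le k\}.$$

Both are finite under (T). We associate the following conditions with the classes $\mathcal U$, $\mathcal M_r$ and $\mathcal E$, respectively:

- (A) $\log(1+\nu_\delta(k))=o(k)$ for every $\delta>0$;
- (B) $\sum_n\ell_\delta(n)^{-1-r}<\infty$ for every $\delta>0$;
- (C) $\nu_\delta(k)=O(k)$ for every $\delta>0$.

Condition (C) is a form of the cone condition of Bellow, Jones and Rosenblatt [20]. For any nonincreasing sequence $f_k\to0$, changing the order of summation gives

$$\sum_nf_{\ell_\delta(n)}=\sum_k\nu_\delta(k)(f_k-f_{k+1}). \tag{3.3}$$

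**Theorem 3** *Assume* (P) *and* (T)*. Fix one of the classes $\mathcal U$, $\mathcal M_r$, $\mathcal E$, together with its associated condition.*

- (i) *If the condition holds and $\dim H_1<\infty$, then* (1.4) *and* (1.5) *converge almost surely to $P_\Omega u$ for every consistent problem sampled by a process of that class.*
- (ii) *If the condition fails, there is a consistent problem in $\mathbb R$ with two constraints, sampled by a process of that class, on which both schemes almost surely fail to converge to $P_\Omega u$. For the class $\mathcal U$, the process can be taken i.i.d.*

*Proof* We prove (i) in Steps 1 and 2, and (ii) in Steps 3 and 4.

*Step 1. Gaps have small weight.* Fix $\varepsilon>0$. The set $K=\{x\in B:\operatorname{dist}(x,\Omega)\ge\varepsilon\}$ is compact because $\dim H_1<\infty$. Define $Y_n$ by (2.6), with $N$ so large that $\mathbb EY_0<1/2$. Almost surely there are infinitely many indices $n\ge0$ with $Y_n=0$. List them as $g_1<g_2<\cdots$. We claim that

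$$t([g_i,g_{i+1}))\to0\quad\text{almost surely}. \tag{3.4}$$

Put

$$\beta_k=\mathbb P(Y_0=\dots=Y_{k-1}=1),\qquad f_k=\mathbb P(Y_{-1}=0,\ Y_0=\dots=Y_{k-1}=1).$$

The sequence $f_k$ is nonincreasing, and stationarity gives $f_k=\beta_k-\beta_{k+1}$. Hence $\sum f_k\le1$ and $kf_{2k}\le\beta_k$.

Apply Lemma 2.4 with $k$ weights equal to $1/k$ and $\eta=1/2$. For the class $\mathcal U$, it gives $f_k\le\beta_k\le M'e^{-c'k}$. For $\mathcal M_r$, it gives $\beta_k=O(k^{-r})$, and therefore $f_k=O(k^{-1-r})$. It follows that

$$\sum_nf_{\ell_\delta(n)}<\infty\quad\text{for every }\delta>0 \tag{3.5}$$

under (A) and (B), respectively. For $\mathcal E$, condition (C) and (3.3) bound this sum by a constant multiple of $\sum_kk(f_k-f_{k+1})\le\sum_kf_k\le1$. So (3.5) holds in all three cases.

Suppose that the gap $(g_i,g_{i+1})$ has weight at least $\delta$, and let $n=g_i+1$. Then $Y_{n-1}=0$ and $Y_n=\dots=Y_{n+\ell_\delta(n)-1}=1$. For fixed $n$, this event has probability $f_{\ell_\delta(n)}$. By (3.5) and the Borel–Cantelli lemma, only finitely many gaps have weight at least $\delta$. As $t_n\to0$, this proves (3.4).

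*Step 2. Convergence.* By (3.4), the interval $J_i=[g_{i-2M_N},g_{i+1})$ has weight tending to zero. For large $i$ it therefore meets at most two windows. It contains $2M_N+1$ indices with $Y_n=0$. By Lemma 2.3(ii), one of them, say $g$, satisfies $x_g\notin K$.

The point $p=P_\Omega x_g$ lies in $B$. Applying (2.1) with this $p$, we get

$$\operatorname{dist}(x_n,\Omega)\le\varepsilon+2R\,t(J_i)\qquad(g_i\le n<g_{i+1}).$$

Since $\varepsilon$ was arbitrary, $\operatorname{dist}(x_n,\Omega)\to0$ almost surely. Also $\langle u-q,x_n-q\rangle\le R\operatorname{dist}(x_n,\Omega)$. So for each $\varepsilon>0$ we have $V_m=0$ eventually, and Lemma 2.2 proves (i).

*Step 3. A test problem.* Take $H_1=H_2=\mathbb R$ and $S=\{0,1\}$, with

$$A_s=0,\quad Q_s=\{0\},\quad C_0=\{0\},\quad C_1=\mathbb R,\quad u=1,\quad x_0=0. \tag{3.6}$$

If $\mathbb P(\xi_0=0)>0$, then $\Omega=\{0\}$. For both schemes, $x_n\in[0,1]$, and $1-x_{n+1}=(1-\alpha_nt_n)(1-x_n)$ whenever $\xi_n=1$. Hence a run of ones of weight at least $\delta$ is followed by an iterate that is at least $1-e^{-a\delta}$. It remains to construct processes with arbitrarily late runs of this kind.

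*Step 4. The processes.* Suppose that (A) fails. Then there are $\delta,\lambda>0$ with $\nu_\delta(k)\ge e^{\lambda k}$ for infinitely many $k$. For such $k$, the half-line $[k,\infty)$ contains at least $e^{\lambda k}/k-1$ disjoint intervals of length $k$ and weight at least $\delta$. Let the $\xi_n$ be i.i.d. with $\mathbb P(\xi_n=1)=e^{-\lambda/2}$. The probability that none of these intervals consists of ones is at most

$$\exp\bigl(-(e^{\lambda k}/k-1)e^{-\lambda k/2}\bigr)\to0.$$

Thus the required runs occur almost surely.

For the other two classes, let $(D_j)_{j\in\mathbb Z}$ be i.i.d. nonnegative integers with $\mathbb ED_0<1$. Put $\xi_n=1$ if $j\le n<j+D_j$ for some $j$, and $\xi_n=0$ otherwise. This process is stationary, and $\mathbb P(\xi_0=1)\le\mathbb ED_0<1$.

The past $(\xi_n)_{n\le0}$ is a function of $(D_j)_{j\le0}$. The future $(\xi_n)_{n\ge k}$ agrees with a function of $(D_j)_{j\ge1}$ unless $D_j>k-j$ for some $j\le0$. Consequently

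$$\mu(k)\le2\sum_{i>k}\mathbb P(D_0\ge i)\to0. \tag{3.7}$$

In particular, the process is ergodic. By the second Borel–Cantelli lemma, the required runs occur almost surely if

$$\sum_n\mathbb P(D_n\ge\ell_\delta(n))=\infty. \tag{3.8}$$

If (B) fails for some $\delta$, take $\mathbb P(D_0\ge k)=\lambda k^{-1-r}$ for $k\ge1$, with $\lambda>0$ small. Then (3.8) holds, and $(\xi_n)\in\mathcal M_r$ by (3.7).

If (C) fails for some $\delta$, choose $k_1<k_2<\cdots$ with $\nu_\delta(k_i)\ge4^ik_i$. Let $\mathbb P(D_0=k_i)=4^{-i}/k_i$, and put the remaining mass at $0$. Then $\mathbb ED_0=1/3$, and the sum in (3.8) equals $\sum_i\nu_\delta(k_i)4^{-i}/k_i=\infty$. $\square$

For nonincreasing weights, Theorems 2 and 3 match, with no restriction on the dimension.

**Corollary 3.1** *Assume* (P) *and* (T)*, and let $\{t_n\}$ be nonincreasing. Either scheme converges almost surely in norm to $P_\Omega u$, for all $u$, $x_0$ and all consistent problems in separable Hilbert spaces sampled by a process*

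- (a) *in $\mathcal U$, if and only if $t_n\log n\to0$;*
- (b) *in $\mathcal M_r$, if and only if $\sum t_n^{1+r}<\infty$;*
- (c) *in $\mathcal E$, if and only if $\sup nt_n<\infty$.*

*Statement* (a) *remains true with $\mathcal U$ replaced by the class of i.i.d. processes.*

*Proof* Sufficiency is Theorem 2. For necessity, Theorem 3(ii) gives (A), (B) or (C). All $t_n$ are positive. Put $k_n=\lceil1/t_n\rceil$, so that $t_n\le2/k_n$. By monotonicity, $\ell_1(j)\le k_n$ for $0\le j\le n-k_n$. Hence

$$n\le k_n+\nu_1(k_n). \tag{3.9}$$

Under (A), this gives $\log n=o(k_n)$, which is the condition in (a). Under (C), it gives $n=O(k_n)$, which is the condition in (c).

Under (B), (3.9) shows that $\#\{n:k_n\le k\}\le k+1+\nu_1(k)$. Apply (3.3) with $f_k=k^{-1-r}$, and the same identity with $k_n$ in place of $\ell_\delta(n)$. We obtain

$$\sum_nk_n^{-1-r}\le\sum_k(k+1)(f_k-f_{k+1})+\sum_n\ell_1(n)^{-1-r}<\infty.\qquad\square$$

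The last theorem shows that finite dimensionality cannot be dropped from Theorem 3(i). The proof turns a vector through many nearby hyperplanes with little loss of norm, a device known from [3, 24]. Here it lets the iterate store small, widely separated pulls of the anchor in a coordinate that is rarely constrained.

**Theorem 4** *There are weights satisfying* (T) *and* (A)*, and a consistent problem in $\ell^2$ with i.i.d. sampling, such that both schemes with $\alpha_n\equiv1$ satisfy $\limsup\|x_n-P_\Omega u\|\ge1/4$ almost surely.*

*Proof* *Step 1. The problem.* Let $e_0,e_1,\dots$ be the standard basis. Take $A_s=0$, $Q_s=\{0\}$, $u=e_0$ and $x_0=0$. For $k\ge7$ and $0\le j\le k^2$, put $\kappa_k=\pi/(2k^2)$ and

$$w_{k,j}=\cos(j\kappa_k)e_k+\sin(j\kappa_k)e_0,\qquad v_{k,j}=-\sin(j\kappa_k)e_k+\cos(j\kappa_k)e_0.$$

Draw the label $(k,j)$, with $C_{k,j}=v_{k,j}^\perp$, with probability $8^{-k}$. Give the remaining probability to one further label, whose set is $e_0^\perp$. Then $0\in\Omega\subset e_0^\perp$. Hence $q=0$ and $\|x_n\|\le1$.

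*Step 2. The weights.* Divide time into successive stages $k=7,8,\dots$. Stage $k$ consists of $2^{k^5}$ rounds, and each round consists of $k$ segments of length $2^k$. In each segment, set $t_n=1/k$ at position $k^2$, counting from $0$, and $t_n=0$ elsewhere. Then (T) holds.

If $k>1/\delta$, an interval of weight at least $\delta$ that starts in stage $k$ contains two nonzero weights. Its length therefore exceeds $2^k$. So $\nu_\delta(\ell)$ is at most the total length of the stages $k\le\max\{1/\delta,\log_2\ell\}$. This gives $\log(1+\nu_\delta(\ell))=O((\log\ell)^5)$, and (A) holds.

*Step 3. Successful rounds.* Call a round of stage $k$ *successful* if each of its segments begins with the $2k^2+1\le2^k$ labels

$$(k,0),(k,1),\dots,(k,k^2),\dots,(k,1),(k,0),$$

and no other label in the round has first entry $k$. For large $k$, this has probability at least

$$8^{-k^2(2k^2+1)}\bigl(1-(k^2+1)8^{-k}\bigr)^{k2^k}\ge2^{-7k^4}.$$

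The $2^{k^5}$ rounds are independent. So stage $k$ contains a successful round with probability tending to one. Almost surely, infinitely many stages contain one.

*Step 4. Growth in a successful round.* During such a round, let $w_n=w_{k,j}$ if $\xi_n=(k,j)$, and let $w_n=e_k$ otherwise. Then $w_n\in C_{\xi_n}$, and $w_n=u$ whenever $t_n>0$. Since the projections are linear, the two schemes coincide during the round, and $x_{n+1}\in C_{\xi_n}$. The numbers $y_n=\langle x_{n+1},w_n\rangle\in[-1,1]$ satisfy

$$y_n=t_n+(1-t_n)\langle x_n,w_n\rangle.$$

If $w_n=w_{n-1}$, then $\langle x_n,w_n\rangle=y_{n-1}$. Otherwise $\xi_{n-1}=(k,j)$ for some $j$, and $w_n=\cos\kappa_k\,w_{n-1}\pm\sin\kappa_k\,v_{k,j}$. As $x_n\perp v_{k,j}$, we then have

$$\langle x_n,w_n\rangle=y_{n-1}\cos\kappa_k\ge y_{n-1}-\kappa_k^2/2.$$

The second case occurs $2k^3$ times in the round. At the first index of the round, $t_n=0$ and $1-y_n\le2$. Therefore, at the last index,

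$$1-y_n\le2(1-1/k)^k+k^3\kappa_k^2\le\frac2e+\frac{\pi^2}{4k}.$$

For large $k$, this gives $\|x_{n+1}\|\ge y_n>1/4$. $\square$

**Remark 3.1** When $S$ is a single point, separability is not used, and Theorem 1 is a deterministic statement. After finitely many initial steps are discarded, it gives Theorems 1 and 2 of Tang and Liu [6] without the conditions $\gamma_{n+1}-\gamma_n\to0$ and $\limsup\alpha_n<1$. This special case is also accessible by the method of [7, 8], and we do not claim it as new. The contribution is the extension to sampled constraints and the determination of the admissible weights.

**Remark 3.2** Neither limit condition in (T) can be dropped from Theorem 1. If $t_n\not\to0$, sample (3.6) with a fair coin. Then $x_{n+1}\ge at_n$ with probability at least $1/2$. If $\sum t_n<\infty$, use only the constraint $s=1$. Then $P_\Omega u=1$, but $1-x_n\ge\prod_j(1-t_j)>0$.

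**Remark 3.3** Let $t_n=(n+2)^{-\kappa}$ with $0<\kappa\le1$. Mean square convergence holds for every $\kappa$ under any stationary ergodic sampling. Almost sure convergence is guaranteed for every $\kappa$ in the class $\mathcal U$, exactly for $\kappa>1/(1+r)$ in $\mathcal M_r$, and exactly for $\kappa=1$ in $\mathcal E$.

## 4 Conclusions

For consistent problems in separable Hilbert spaces, and under (P) and (T), the two schemes of Tang and Liu find the nearest solution in mean square from a stationary ergodic stream of single constraints. For each of three classes of sampling processes, we have characterized the weights that guarantee almost sure convergence. The characterization covers nonincreasing weights in every separable Hilbert space, and arbitrary weights in finite dimensions. We have not found the exact criterion for nonmonotone weights in infinite dimensions. For independent sampling, Theorems 2–4 show that it follows from $t_n\log n\to0$ and, when $\alpha_n\equiv1$, is strictly stronger than (A).
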